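\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\A}{{\mathbb A}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Y}{{\cal Y}}
\newcommand{\Pb}{\overline{\mathbb P}}
\newcommand{\Eb}{\overline{\mathbb E}}
\newcommand{\mA}{{\mathsf A}}
\newcommand{\mB}{{\mathsf B}}
\newcommand{\mI}{{\mathsf I}}

\begin{document}

\title{Dynamic Teams with Instantaneous Feedback through Independent Noisy Channels: Girsanov's Measure Transformation without Causality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when Girsanov's measure transformation reduces a dynamic team to a static one if observations depend on actions of the same stage, so that no order of play is given. The channels have independent noises and dominated laws. The actions enter each channel through a parameter which its law identifies.

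For one stage with finitely many channels, the product of the channel densities has mass one for every strategy if and only if the closed loop has exactly one solution for every strategy and every noise value. Both properties are equivalent to a test on pairs of action profiles, and neither requires causality. The equivalence has a quantitative form. For finite alphabets, it shows that every logically consistent classical process of product form is a mixture of deterministic ones.

We then characterize the validity of the transformation in the multistage Gaussian model of Charalambous and Ahmed, for observation functions continuous in the actions. For continuously differentiable observation functions on open convex action sets, the test becomes pointwise acyclicity of the Jacobian. For bounded drifts in white noise, obstructions which need three or more channels disappear as the sampling step vanishes, while shorter ones persist. Finally, we prove Novikov's theorem without a filtration for countably many Gaussian channels with no finite obstruction.
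\end{abstract}

\section{Introduction}
\label{sec:intro}

A team consists of several control stations which share one pay-off and act on different observations. It is static if no observation is affected by an action. Witsenhausen \cite{W88} showed that many dynamic teams become static under a change of measure: the observations receive a fixed reference law, and the pay-off is multiplied by the product of the channel densities. This reduction underlies the existence theory for optimal strategies \cite{GYBL,Y20}; see also \cite{HY}. Its usual proof integrates the densities one at a time, backwards along the order in which the stations act.

Charalambous and Ahmed \cite{CA} identified the reduction with Girsanov's measure transformation. Their discrete-time model \cite[Section~2.2]{CA}, written here with $M$ observation posts, $N$ stations and stages $t=0,\ldots,T$, is
\begin{align}
x(t+1)&=f(t,x(0),\ldots,x(t),u(t))+G(t)w(t+1), && t<T, \label{m1}\\
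y^m(t)&=h^m(t,x(t),u(t))+D^m(t)b^m(t), && m=1,\ldots,M, \label{m2}\\
u^k(t)&=\gamma^k_t\big(y^m(\tau):(\tau,m)\in\Y_{t,k}\big), && k=1,\ldots,N. \label{m3}
\end{align}
The initial state has law $\Pi_0$, the noises are standard Gaussian, and all of these are independent. The matrices $G(t)$ and $D^m(t)$ are invertible. The data basis $\Y_{t,k}$ is any set of pairs $(\tau,m)$ with $\tau\le t$.

This model has an unusual feature. The observation $y(t)$ depends on $u(t)$, and $u(t)$ may depend on $y(t)$, so a stage contains no order along which to integrate. It is stated in \cite{CA} that the transformation holds for every strategy, but some condition is needed. For a single station with $y=u+b$ and $u=\operatorname{sign}y$, the proposed density has mass $2\Phi(1)>1$, where $\Phi$ is the normal distribution function. We therefore ask: \emph{for which observation functions is the transformation valid for all strategies, and does its validity force an order of play?}

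Teams without a prescribed order were introduced by Witsenhausen \cite{W71} and studied further by Andersland and Teneketzis \cite{AT}. Such a team is \emph{causal} if its stations can act one after another, in an order which may depend on chance and on earlier actions. It is \emph{solvable} if the closed loop always has a unique solution. Witsenhausen proved that causal teams are solvable, and gave a solvable team of three stations which is not causal. The most general static reduction known to us, due to Mrani-Zentar, Simpson and Y\"uksel \cite{MSY}, assumes causality.

The same objects occur in physics as ``logically consistent classical processes''. For finite noiseless channels, Baumeler and Wolf \cite{BW2} identified consistency with unique solvability, and Baumeler and Tselentis \cite{BT} showed that existence and uniqueness imply each other when required for all strategies. Pairwise tests for the noiseless case appear in \cite{SW,Dou}. With noise, the mass of the product density is only the \emph{expected} number of solutions; see Ferradini, Gitton and Vilasini \cite{FGV}. Missing solutions and extra solutions may then cancel. With correlated noises they can cancel for every strategy, giving consistent processes which are not mixtures of solvable systems \cite{BW1}. Whether such processes can be of product form was left open by Barrett, Lorenz and Oreshkov \cite{BLO}, and we know of no earlier answer.

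We establish the following results.

{\bf (1)} For one stage with finitely many independent, dominated and identifiable channels, the static reduction is valid for all strategies exactly when the team is solvable. Thus solvability replaces causality, and cannot be weakened further. The result is quantitative, and it answers the question from \cite{BLO}.

{\bf (2)} For (\ref{m1})--(\ref{m3}) with $h$ continuous in the actions, we give a necessary and sufficient condition for the transformation of \cite{CA}. Under it, optimal strategies exist when each station recalls its own observations, given the usual compactness and continuity conditions.

{\bf (3)} For $C^1$ observation functions on open convex action sets, the condition is acyclicity of the Jacobian at each point. It forces an order of play for analytic functions, but not for $C^\infty$ functions.

{\bf (4)} For bounded drifts in sampled white noise, we find the exact order of the error of the transformation as the step vanishes. For countably many Gaussian channels, we characterize when it holds for all strategies satisfying Novikov's condition.

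The main step is the necessity of solvability in {\bf (1)}. We construct two square matrices $\mA,\mB$ such that mass one for all strategies gives $\mA\mB=\mI$, while $\mB\mA=\mI$ gives the pairwise test. This was suggested by the link between noiseless processes and orthogonal product bases \cite{KB,Dou}.

Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:equiv} proves the equivalence. Section~\ref{sec:exist} treats optimal strategies, Section~\ref{sec:smooth} smooth observations and relaxed strategies, and Section~\ref{sec:cont} the passage to continuous time. Section~\ref{sec:concl} lists open questions.

\section{Dynamic Team Problem with Instantaneous Feedback}
\label{sec:form}

In this section, we isolate one stage of (\ref{m1})--(\ref{m3}), with the past and the state held fixed, and we allow general channels. Station $k$ chooses $u^k\in\A^k$ and reads the posts in $\Y_k\subseteq\{1,\ldots,M\}$. Several stations may read the same post. Put $\A=\prod_k\A^k$. Post $m$ produces
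\[
y^m=\eta_m(h^m(u),\omega^m).
\]

\begin{assumptions}[Main assumptions]\label{ass}
All spaces are nonempty standard Borel spaces, all maps are Borel, and the following hold.
\begin{description}
\item[(A1)] The noises $\omega^1,\ldots,\omega^M$ are independent.
\item[(A2)] The law $P_m(\cdot|z)$ of $\eta_m(z,\omega^m)$ has a jointly Borel density $p_m(y^m|z)$ with respect to a probability measure $\nu_m$.
\item[(A3)] If $z\ne z'$, then $P_m(\cdot|z)\ne P_m(\cdot|z')$.
\end{description}
\end{assumptions}

These assumptions cover additive noise with any Lebesgue density, and hence (\ref{m2}). They also cover every kernel with a finite output alphabet: let $h^m(u)$ be the output law itself, and let $\eta_m$ be the quantile map applied to a uniform variable.

\begin{definition}[Admissible Strategies]
A strategy is a map $\gamma=(\gamma^1,\ldots,\gamma^N)$, where $\gamma^k$ is a Borel function of $(y^m)_{m\in\Y_k}$ with values in $\A^k$. It is binary if each $\gamma^k$ takes at most two values.
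\end{definition}

A strategy defines the closed-loop equations
\begin{equation}
y^m=\eta_m\big(h^m(\gamma(y)),\omega^m\big),\qquad m=1,\ldots,M. \label{loop}
\end{equation}
With $\nu=\bigotimes_m\nu_m$, it also defines the product density and its mass,
\[
\Theta^\gamma(y)=\prod_{m=1}^M p_m\big(y^m|h^m(\gamma(y))\big),\qquad Z(\gamma)=\int\Theta^\gamma\,d\nu .
\]

\begin{problem}[Validity of the Static Reduction]\label{prob}
Characterize the functions $h$ for which $Z(\gamma)=1$ for every strategy. Determine whether $\Theta^\gamma\nu$ is then the law of a solution of (\ref{loop}).
\end{problem}

The obstruction is a change of actions which is noticed by every station taking part in it.

\begin{definition}[Echo]\label{def:echo}
A nonempty set $L$ of posts is an echo, with witnesses $u,v\in\A$, if
\begin{description}
\item[(E1)] $h^m(u)\ne h^m(v)$ for every $m\in L$;
\item[(E2)] every station $k$ with $u^k\ne v^k$ reads a post in $L$.
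\end{description}
If there is no echo, then $h$ is called echo-free.
\end{definition}

Equivalently, $h$ is echo-free if for all $u\ne v$ there is a station $k$ with $u^k\ne v^k$ and $h^m(u)=h^m(v)$ for all $m\in\Y_k$. We measure the effect of a change of actions by the total variation distance
\[
d_m(u,v)=\sup_E\big|P_m(E|h^m(u))-P_m(E|h^m(v))\big| .
\]

\section{Equivalence of Static Reduction and Solvability}
\label{sec:equiv}

In this section, we solve Problem~\ref{prob} and then return to the multistage model.

\subsection{Single-Stage Team Problems}

The first lemma removes the posts one at a time. Its existence part is the reduced-function argument of \cite{BCRWZ}; in addition, we keep track of the law.

\begin{lemma}[Elimination]\label{lem:elim}
Suppose Assumptions~\ref{ass} hold, and let $V$ be a set of posts no subset of which is an echo. Fix a strategy $\gamma$ and the values $y^m$, $m\notin V$. Then, for every $\omega$, the equations (\ref{loop}) with $m\in V$ have exactly one solution $(y^m)_{m\in V}$. It is Borel in $\omega$, and its density with respect to $\bigotimes_{m\in V}\nu_m$ is
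\[
\prod_{m\in V}p_m\big(y^m|h^m(\gamma(y))\big).
\]
\end{lemma}

\begin{proof}
Regard $F_m=h^m\circ\gamma$, $m\in V$, as functions of the coordinates in $V$. They satisfy
\begin{equation}
y\ne\hat y\quad\Longrightarrow\quad y^m\ne\hat y^m\ \text{ and }\ F_m(y)=F_m(\hat y)\ \text{ for some }m\in V. \label{sep}
\end{equation}
Indeed, $L=\{m:y^m\ne\hat y^m\}$ satisfies {\bf (E2)} for the pair $\gamma(y),\gamma(\hat y)$, so it must violate {\bf (E1)}.

We prove the conclusions for every Borel family $(F_m)$ satisfying (\ref{sep}). Two distinct solutions of $y^m=\eta_m(F_m(y),\omega^m)$ would contradict (\ref{sep}). Once existence is known, the solution map has a Borel graph and is therefore Borel \cite[Theorem~14.12]{Kec}. We obtain existence and the density by induction on $|V|$, the empty set being trivial.

Choose $j\in V$ and write $y=(y^-,y^j)$. By (\ref{sep}), $F_j$ does not depend on $y^j$. For fixed $\omega^j$, define
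\[
\tau(y^-)=\eta_j(F_j(y^-),\omega^j),\qquad \tilde F_m(y^-)=F_m(y^-,\tau(y^-)),\quad m\ne j .
\]
For $y^-\ne\hat y^-$, apply (\ref{sep}) to $(y^-,\tau(y^-))$ and $(\hat y^-,\tau(\hat y^-))$. The index obtained cannot be $j$, because equal values of $F_j$ give equal values of $\tau$. Hence $(\tilde F_m)$ satisfies (\ref{sep}). By induction, its system has a solution $y^-$, and $(y^-,\tau(y^-))$ solves the original system.

By {\bf (A1)} and the induction hypothesis, for every Borel $\varphi\ge0$,
\[
{\mathbb E}\,\varphi(y(\omega))={\mathbb E}\int\varphi(y^-,\tau(y^-))\prod_{m\in V\setminus\{j\}}p_m\big(y^m|F_m(y^-,\tau(y^-))\big)\,\nu_m(dy^m),
\]
where the last expectation is over $\omega^j$. Exchange it with the integral. For fixed $y^-$, the variable $\tau(y^-)$ has density $p_j(\cdot|F_j(y^-))$, which supplies the missing factor.
\end{proof}

Next, we attach test strategies to an echo $L$ with witnesses $u,v$. For each station with $u^k\ne v^k$, choose $m(k)\in L\cap\Y_k$. For $S\subseteq L$, let $u_S$ be the profile in which such a station plays $v^k$ if $m(k)\in S$, while all other actions are those of $u$. Thus $u_\emptyset=u$ and $u_L=v$. Choose Borel sets $E_m$, $m\in L$, and put
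\[
q_m(S)=P_m(E_m|h^m(u_S)).
\]
For disjoint $R,V\subseteq L$, define
\[
\gamma_{R,V}(y)=u_{R\,\cup\,\{m\in V:\ y^m\in E_m\}} .
\]
This is a binary strategy, since station $k$ uses at most the observation $y^{m(k)}$. Splitting the integral according to the subscript gives
\begin{equation}
Z(\gamma_{R,V})=\sum_{R\subseteq S\subseteq R\cup V}\ \prod_{m\in S\setminus R}q_m(S)\prod_{m\in V\setminus S}\big(1-q_m(S)\big). \label{ZRV}
\end{equation}

\begin{lemma}[Echoes Cannot Cancel]\label{lem:key}
Suppose Assumptions~\ref{ass} hold. Let $L$ be an echo of size $r$ with witnesses $u,v$, and put $\delta=\sup\{|Z(\gamma)-1|:\gamma\text{ binary}\}$.
\begin{description}
\item[(1)] We have
\begin{equation}
\prod_{m\in L}d_m(u,v)\le(r+3)^r\,\delta . \label{quant}
\end{equation}
\item[(2)] If no proper subset of $L$ is an echo, then for all choices of the sets $E_m$,
\begin{equation}
Z(\gamma_{\emptyset,L})=1+\prod_{m\in L}\big(q_m(L)-q_m(\emptyset)\big). \label{exact}
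\end{equation}
In particular, both values $1\pm\prod_{m\in L}d_m(u,v)$ are attained by binary strategies.
\end{description}
\end{lemma}

\begin{proof}
Define matrices indexed by the subsets of $L$ by
\[
\mA(R,S)=\prod_{m\in S\setminus R}\big(-q_m(S)\big)\quad(R\subseteq S),\qquad
\mB(S,U)=\prod_{m\in U\setminus S}q_m(S)\quad(S\subseteq U),
\]
with all other entries zero. Both are triangular with unit diagonal. We compute their product in both orders.

Fix $R\subseteq U$, multiply (\ref{ZRV}) by $(-1)^{|V|}$, and sum over $V\subseteq U\setminus R$. For given $S$, the sets $V$ which occur are $(S\setminus R)\cup W$ with $W\subseteq U\setminus S$. Moreover,
\[
\sum_{W\subseteq U\setminus S}(-1)^{|W|}\prod_{m\in W}\big(1-q_m(S)\big)=\mB(S,U).
\]
Hence the whole sum equals $(\mA\mB)(R,U)$. Since $\sum_{V\subseteq U\setminus R}(-1)^{|V|}=\mI(R,U)$, we obtain
\begin{equation}
(\mA\mB-\mI)(R,U)=\sum_{V\subseteq U\setminus R}(-1)^{|V|}\big(Z(\gamma_{R,V})-1\big). \label{AB}
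\end{equation}
In the other order,
\begin{equation}
(\mB\mA)(\emptyset,L)=\sum_{U\subseteq L}\ \prod_{m\in U}q_m(\emptyset)\prod_{m\in L\setminus U}\big(-q_m(L)\big)
=\prod_{m\in L}\big(q_m(\emptyset)-q_m(L)\big). \label{BA}
\end{equation}
The two are related by
\begin{equation}
\mB\mA-\mI=\mB(\mA\mB-\mI)\mB^{-1}. \label{conj}
\end{equation}

{\bf (1)} The entries of $\mB$ lie in $[0,1]$, and $\mB^{-1}=\sum_{j\ge0}(\mI-\mB)^j$. Hence $|\mB^{-1}(U,L)|$ is at most the number of strictly increasing chains from $U$ to $L$. A chain is determined by the step at which each element enters, so there are at most $r^{|L\setminus U|}$ chains. By (\ref{AB})--(\ref{conj}),
\[
\prod_{m\in L}|q_m(L)-q_m(\emptyset)|\le\delta\sum_{R\subseteq U\subseteq L}2^{|U\setminus R|}\,r^{|L\setminus U|}=(r+3)^r\delta .
\]
Choosing each $E_m$ by the Hahn decomposition gives (\ref{quant}).

{\bf (2)} Let $V\ne L$. The strategy $\gamma_{R,V}$ depends only on the posts in $V$, so the factors with $m\notin V$ integrate to one. The remaining product has mass one by Lemma~\ref{lem:elim}. Thus $Z(\gamma_{R,V})=1$.

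By (\ref{AB}), the only possibly nonzero entry of $\mA\mB-\mI$ is at $(\emptyset,L)$, and it equals $(-1)^r(Z(\gamma_{\emptyset,L})-1)$. Column $\emptyset$ of $\mB$ and row $L$ of $\mB^{-1}$ are those of $\mI$. Therefore (\ref{conj}) gives $\mB\mA=\mA\mB$, and (\ref{exact}) follows from (\ref{BA}). Finally, choose $E_m$ with $q_m(L)-q_m(\emptyset)=d_m(u,v)$. Replacing one of these sets by its complement reverses the sign of the product.
\end{proof}

We can now solve Problem~\ref{prob}.

\begin{theorem}[Static Reduction Is Equivalent to Solvability]\label{thm:main}
Under Assumptions~\ref{ass}, the following are equivalent.
\begin{description}
\item[(1)] $Z(\gamma)=1$ for every strategy.
\item[(2)] $Z(\gamma)\le1$ for every binary strategy.
\item[(3)] $Z(\gamma)\ge1$ for every binary strategy.
\item[(4)] The function $h$ is echo-free.
\item[(5)] For every strategy and every $\omega$, the equations (\ref{loop}) have exactly one solution.
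\end{description}
When these hold, the solution is Borel in $\omega$ and has law $\Theta^\gamma\nu$. When they fail, one binary strategy has no solution with positive probability, and another has several solutions with positive probability.
\end{theorem}

\begin{proof}
If {\bf (4)} holds, Lemma~\ref{lem:elim} with $V=\{1,\ldots,M\}$ gives the other four statements and the law of the solution.

Suppose {\bf (4)} fails, and take an echo of smallest size. By {\bf (A3)} and Lemma~\ref{lem:key}, there are binary strategies with $Z(\gamma^-)<1<Z(\gamma^+)$. Hence {\bf (1)}--{\bf (3)} fail. If $\gamma$ has finite range, the solutions of (\ref{loop}) correspond bijectively to the profiles $u$ in that range for which $(\eta_m(h^m(u),\omega^m))_m\in\gamma^{-1}(u)$. By {\bf (A1)} and {\bf (A2)}, this event has probability $\int_{\gamma^{-1}(u)}\Theta^\gamma d\nu$. Summing over $u$ gives
\begin{equation}
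Z(\gamma)={\mathbb E}\big[\text{number of solutions of (\ref{loop})}\big]. \label{count}
\end{equation}
Applied to $\gamma^-$ and $\gamma^+$, this proves the last assertion, so {\bf (5)} fails.
\end{proof}

The first corollary answers the question from \cite{BLO}. A consistent classical process of product form is a mixture of deterministic processes, and the mixture can be taken with independent local noises and no new dependences.

\begin{corollary}[Finite Alphabets]
Let $P_k(y^k|u)$, $k=1,\ldots,N$, be stochastic kernels between finite sets. Suppose that for all maps $\gamma^1,\ldots,\gamma^N$,
\[
\sum_y\prod_{k=1}^NP_k\big(y^k|\gamma^1(y^1),\ldots,\gamma^N(y^N)\big)=1 .
\]
Then there are independent random functions $\phi_1,\ldots,\phi_N$ on $\A$ such that $\phi_k(u)$ has law $P_k(\cdot|u)$, and $\phi_k$ depends only on the actions on which $P_k$ depends. For every realization and all maps $\gamma^k$, the system $y^k=\phi_k(\gamma(y))$ has exactly one solution.
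\end{corollary}

\begin{proof}
Take $\Y_k=\{k\}$ and $h^k(u)=P_k(\cdot|u)$, with $\eta_k$ the quantile map and $\nu_k$ uniform. Put $\phi_k(u)=\eta_k(h^k(u),\omega^k)$ and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}[Stability]
Suppose Assumptions~\ref{ass} hold, $\A$ is finite, and $|Z(\gamma)-1|\le\delta$ for all binary strategies. Then there is an echo-free $\tilde h$ such that, for all $m$ and $u$, the laws $P_m(\cdot|h^m(u))$ and $P_m(\cdot|\tilde h^m(u))$ are within $|\A|(N+3)\delta^{1/N}$ in total variation. The exponent $1/N$ cannot be increased.
\end{corollary}

\begin{proof}
Put $\rho=(N+3)\delta^{1/N}$. If $\rho\ge1$, take $\tilde h$ constant. Otherwise, for each $m$, join $u$ and $v$ when $d_m(u,v)\le\rho$. On each connected component, let $\tilde h^m$ be the value of $h^m$ at one chosen point. This moves each law by at most $|\A|\rho$.

If $\tilde h$ has an echo, it has one of size $r\le N$, obtained by keeping one post for each station which changes its action. Its witnesses satisfy $d_m(u,v)>\rho$ at each of its posts, so it is also an echo of $h$. The product of these distances exceeds $\rho^N\ge(r+3)^r\delta$, contradicting (\ref{quant}).

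For sharpness, let station $k$ observe the bit $u^{k-1}$, cyclically, through a binary symmetric channel whose two output laws are at distance $d$. By Lemmas~\ref{lem:elim} and~\ref{lem:key}, every mass is $1$ or $1\pm d^N$. An echo-free system gives some post the same law at $(0,\ldots,0)$ and $(1,\ldots,1)$, so it moves some law by at least $d/2$.
\end{proof}

\subsection{Multistage Team Problems}

We return to (\ref{m1})--(\ref{m3}). The action sets are nonempty Borel subsets of Euclidean spaces, and $f$, $h$ and the strategies are Borel. Under the reference measure $\Pb$, all the variables $x(t)$ and $y^m(t)$ are independent, $x(0)$ has law $\Pi_0$, and the others are standard Gaussian.

Given arrays $(x,y,u)$, solve (\ref{m1}) and (\ref{m2}) for $(w,b)$. With $\zeta$ the standard Gaussian density in the relevant dimension, put
\[
\Theta(x,y,u)=\prod_{t=1}^T\frac{\zeta(w(t))}{|\det G(t-1)|\,\zeta(x(t))}\ \prod_{t=0}^T\prod_{m=1}^M\frac{\zeta(b^m(t))}{|\det D^m(t)|\,\zeta(y^m(t))}.
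\]
Substituting $u=\gamma(y)$ gives functions $\Theta^\gamma,w^\gamma,b^\gamma$ of $(x,y)$, and $\Theta^\gamma$ is the density of \cite{CA}. Echoes of $h(t,x,\cdot)$ refer to the current data bases $\{m:(t,m)\in\Y_{t,k}\}$. Let $\mu_0=\Pi_0$, and let $\mu_t$ be Lebesgue measure for $t\ge1$.

\begin{theorem}[Validity of Girsanov's Measure Transformation]\label{thm:multi}
Suppose $h(t,x,\cdot)$ is continuous for all $(t,x)$. The following are equivalent.
\begin{description}
\item[(1)] For every strategy, $\Theta^\gamma\Pb$ is a probability measure under which $(x(0),w^\gamma,b^\gamma)$ has the prescribed law of $(x(0),w,b)$.
\item[(2)] For every $t$, the function $h(t,x,\cdot)$ is echo-free for $\mu_t$-almost every $x$.
\item[(3)] For every strategy, the system (\ref{m1})--(\ref{m3}) almost surely has exactly one solution.
\end{description}
In that case the solution $(x,y)$ has law $\Theta^\gamma\Pb$.
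\end{theorem}

\begin{proof}
Fix a countable dense subset of each action set. The witnesses of an echo can be moved into these subsets, keeping equal coordinates equal. This preserves {\bf (E2)}, and by continuity a small move preserves {\bf (E1)}. Hence the set $X_t$ of states at which $h(t,x,\cdot)$ has an echo is Borel.

Suppose {\bf (2)} holds, and replace $h(t,x,\cdot)$ by zero for $x\in X_t$. Given the past and $x(t)$, stage $t$ is an echo-free single-stage problem. By Theorem~\ref{thm:main}, the modified system has a unique solution for every noise value. This solution is Borel, since its graph is. Multiplying the conditional densities of $x(t)$ and $y(t)$ shows that its law is $\Theta^\gamma\Pb$, because the modification changes $\Theta^\gamma$ only on a $\Pb$-null set.

In particular, almost surely this solution has $x(t)\notin X_t$ for all $t$. On that event it solves the original system, and induction on $t$ shows that every solution of the original system agrees with it. This proves {\bf (3)}. It also proves {\bf (1)}, since $w^\gamma$ and $b^\gamma$ recover the noises from the solution.

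Suppose now that $\mu_t(X_t)>0$ for some $t$. For $x\in X_t$, choose a smallest echo $L$, with witnesses $u,v$ in the countable dense sets. For $m\in L$, choose a coordinate $j$ in which $h^m(t,x,u)$ and $h^m(t,x,v)$ differ, and let $E_m$ be $\{y^m_j>0\}$ or its complement. By (\ref{exact}), one such choice gives a binary strategy of mass less than one. Only countably many strategies arise in this way. Hence one of them has mass less than one on a Borel set of states of positive $\mu_t$-measure.

Use that strategy at stage $t$, and constant actions at the other stages. Then $x(t)$ is independent of $b(t)$, and its law is equivalent to $\mu_t$. By (\ref{count}), the system has no solution on a Borel set of values of $(x(0),w,b)$ of positive probability. Thus {\bf (3)} fails. The map $(x(0),w^\gamma,b^\gamma)$ never takes a value in this set, so {\bf (1)} fails as well.
\end{proof}

\begin{remark}
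The law of the noises cannot be dropped from statement {\bf (1)}. Let $T=0$, let $x(0)$ be uniform on $\{-1,1\}$, and let one station observe $y=x(0)u+b$ with $u\in\{-1,1\}$. There is an echo at both states. Yet the density averaged over $x(0)$ does not depend on $u$, so the total mass is always one.
\end{remark}

\section{Existence of Team Optimal Strategies}
\label{sec:exist}

In this section, each station recalls its own observations, which is the discrete-time form of the main information structure of \cite{CA}. Theorem~\ref{thm:multi} makes the compactness method of \cite{GYBL,Y20} available without causality.

\begin{theorem}[Existence without an Order of Play]
Let $M=N$ and $\Y_{t,k}=\{(\tau,k):\tau\le t\}$. Suppose the action sets are compact, $f$ and $h$ are continuous in the actions, and statement {\bf (2)} of Theorem~\ref{thm:multi} holds. Let the cost $c(x,u)\ge0$ be Borel, and lower semicontinuous in $u$. Then $J(\gamma)={\mathbb E}\,c(x,u)$ attains its infimum over the strategies (\ref{m3}).
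\end{theorem}

\begin{proof}
By Theorem~\ref{thm:multi}, $J(\gamma)=\Eb\,\bar c(y,\gamma(y))$, where
\[
\bar c(y,u)=\int\Theta(x,y,u)\,c(x,u)\,\Pb(dx).
\]
By Fatou's lemma, $\bar c$ is lower semicontinuous. Let ${\cal P}^k$ be the set of laws of $(y^k,u^k)$ under which $y^k$ has its reference law and, for each $t$, the variables $(y^k(\tau),u^k(\tau))_{\tau\le t}$ are independent of $(y^k(\tau))_{\tau>t}$. This set is tight and weakly closed, hence compact. The lower semicontinuous functional $\int\bar c\,d(\pi^1\otimes\cdots\otimes\pi^N)$ therefore has a minimum $J^*\le\inf J$ on $\prod_k{\cal P}^k$.

Disintegrate each minimizing $\pi^k$ in time, and realize its action kernels by independent uniform variables. Fixing these variables gives strategies of the form (\ref{m3}), whose average cost is $J^*$. One of them has cost at most $J^*$.
\end{proof}

\section{Conditions for Smooth Observations and Relaxed Strategies}
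\label{sec:smooth}

In this section, we consider one stage with $h^m$ taking values in Euclidean spaces, and we compare echo-freeness with the existence of an order of play.

The \emph{precedence graph} has an arc $k\to l$ if some $h^m$ with $m\in\Y_l$ depends on $u^k$. An arc $k\to k$ counts as a cycle. If this graph is acyclic, then $h$ is echo-free: among the stations with $u^k\ne v^k$, one has no predecessor in that set, and its posts do not change. For differentiable $h$, the \emph{local graph} $\Gamma(u)$ has an arc $k\to l$ if $\partial h^m(u)/\partial u^k\ne0$ for some $m\in\Y_l$.

We use the theorem of Gale and Nikaid\^o \cite{GN}: a $C^1$ map from a closed rectangle in $\R^n$ to $\R^n$ is injective if all principal minors of its Jacobian are everywhere positive. Soul\'e \cite{Sou} applied it to interaction graphs in a similar way.

\begin{theorem}[Local Criterion]\label{thm:local}
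Let each $\A^k$ be an open convex subset of a Euclidean space, and let $h$ be $C^1$. Then $h$ is echo-free if and only if $\Gamma(u)$ is acyclic for every $u$. If $h$ is real analytic, this holds if and only if the precedence graph is acyclic.
\end{theorem}

\begin{proof}
Suppose $\Gamma(u)$ has a cycle, and take a shortest one, $C$. There are no other arcs among its vertices. For each arc $k\to l$ of $C$, choose $m(l)\in\Y_l$ and a vector $e^k$ with $(\partial h^{m(l)}(u)/\partial u^k)e^k\ne0$. Put $e^k=0$ for stations outside $C$. For small $\varepsilon>0$,
\[
h^{m(l)}(u+\varepsilon e)-h^{m(l)}(u)=\varepsilon\,\frac{\partial h^{m(l)}(u)}{\partial u^k}\,e^k+o(\varepsilon)\ne0 .
\]
Thus $\{m(l):l\in C\}$ is an echo.

Conversely, suppose all local graphs are acyclic, and let $L$ be an echo with witnesses $u,v$. Put $K=\{k:u^k\ne v^k\}$. For $k\in K$, choose $m(k)\in L\cap\Y_k$ and a linear functional $\lambda_k$ with $\lambda_k(h^{m(k)}(v)-h^{m(k)}(u))=1$. For $s\in[0,1]^K$, let $u(s)$ have coordinates $u^k+s_k(v^k-u^k)$ on $K$ and $u^k$ elsewhere. Define
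\[
\Psi_k(s)=s_k-\lambda_k\big(h^{m(k)}(u(s))\big),\qquad k\in K .
\]
At each $s$, a topological ordering of $\Gamma(u(s))$ makes the Jacobian of $\Psi$ triangular with unit diagonal. All its principal minors equal one, so $\Psi$ is injective. This contradicts $\Psi(0,\ldots,0)=\Psi(1,\ldots,1)$.

If $h$ is analytic, each arc of the precedence graph belongs to $\Gamma(u)$ for all $u$ in an open dense set. Hence some $\Gamma(u)$ is the whole precedence graph.
\end{proof}

\begin{remark}[A Smooth Noncausal Team with a Static Reduction]
The following is a smoothing of the three-station example in \cite{W71}. Let $\chi(s)=e^{-1/s}$ for $s>0$ and $\chi(s)=0$ otherwise. Station $k$ observes $y^k=h^k(u)+b^k$, where
\[
h^1=\chi(u^2)\chi(-u^3),\qquad h^2=\chi(u^3)\chi(-u^1),\qquad h^3=\chi(u^1)\chi(-u^2).
\]
At each $u\in\R^3$, at most one of these nonnegative functions is positive, and those which vanish have zero gradient. All arcs of $\Gamma(u)$ therefore end at one vertex, and none starts there. By Theorems~\ref{thm:main} and~\ref{thm:local}, the transformation is valid for all Borel strategies. However, for every noise value, each observation is a nonconstant function of the actions. No station can act first, so the team is not causal.
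\end{remark}

In continuous time, \cite{CA} extends $h$ to relaxed actions by $h(\pi^1,\ldots,\pi^N)=\int h\,d(\pi^1\otimes\cdots\otimes\pi^N)$. With instantaneous feedback, this extension forces a fixed order of play.

\begin{corollary}[Relaxed Strategies]
Let $h$ be bounded and Borel. Its extension to relaxed actions is echo-free if and only if the precedence graph of $h$ is acyclic.
\end{corollary}

\begin{proof}
The extension has the same precedence graph as $h$, which proves sufficiency. If the graph has a cycle, choose finite subsets of the action sets on which all its arcs are present. On the relative interiors of the corresponding simplices, the extension is a polynomial with the same arcs. Theorem~\ref{thm:local} gives an echo.
\end{proof}

\section{Passage to Continuous Time}
\label{sec:cont}

In continuous time, nonanticipative strategies need no condition on echoes. In this section, we show how the condition weakens as the sampling step vanishes, and then we give a version of the transformation on Wiener space.

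\subsection{Vanishing Sampling Step}

Discretize $dy^m=h^m\,dt+dB^m$ on $[0,1]$ with step $1/n$, and normalize the increments. This gives (\ref{m1})--(\ref{m3}) with $n$ stages and observations
\begin{equation}
y^m(t)=n^{-1/2}h^m(t,x(t),u(t))+b^m(t). \label{sampled}
\end{equation}
Let $\xi^\gamma=(w^\gamma,b^\gamma)$ be the vector of all reconstructed noises.

\begin{theorem}[Exact Order of the Error]\label{thm:step}
Consider (\ref{sampled}) with $|h^m|\le K$, and let $g\ge1$ be an integer.
\begin{description}
\item[(1)] Suppose no $h(t,x,\cdot)$ has an echo of size less than $g$. There is a constant $C$, depending only on $K$, $M$ and the observation dimensions, such that for every strategy and every vector $a$,
\[
\big(1-Cn^{-g/2}\big)_+^{\,n}\le\Eb\Big[\Theta^\gamma e^{\langle a,\xi^\gamma\rangle-|a|^2/2}\Big]\le\big(1+Cn^{-g/2}\big)^n .
\]
\item[(2)] Suppose $h$, the action sets and the current data bases do not depend on $(n,t,x)$, and the smallest echo has size $g$. There is $c>0$ such that, for every $n$, some strategies $\gamma^\pm$ satisfy
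\[
\Eb\,\Theta^{\gamma^+}\ge\big(1+cn^{-g/2}\big)^n,\qquad \Eb\,\Theta^{\gamma^-}\le\big(1-cn^{-g/2}\big)^n .
\]
\end{description}
\end{theorem}

\begin{proof}
{\bf (1)} Put $\varepsilon=n^{-1/2}$ and consider one stage, with the past and the state fixed. Its density with respect to the standard Gaussian measure $\nu$ is $\prod_m(1+r_m)$, where
\[
r_m=\exp\big(\varepsilon\langle h^m,y^m\rangle-\varepsilon^2|h^m|^2/2\big)-1,\qquad
|r_m|\le\varepsilon\,(K|y^m|+K^2)\,e^{K|y^m|}.
\]
Thus $Z=\sum_L\int\prod_{m\in L}r_m\,d\nu$, summed over all sets of posts. By Lemma~\ref{lem:elim}, $\int\prod_{m\in V}(1+r_m)\,d\nu=1$ whenever $|V|<g$. By inclusion and exclusion, the terms with $0<|L|<g$ vanish. The bound on $r_m$ shows that each term with $|L|\ge g$ is $O(\varepsilon^{|L|})$. Hence $|Z-1|\le C\varepsilon^g$ for every single-stage strategy.

Since $\zeta(\xi)e^{\langle a,\xi\rangle-|a|^2/2}=\zeta(\xi-a)$, the exponential factor shifts each noise density by a constant. A shifted state factor still integrates to one. A shift in an observation factor is removed by translating $y(t)$, which only changes the single-stage strategy. Now integrate backwards in time, bounding each observation integral as above.

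{\bf (2)} For fixed witnesses of a smallest echo $L$, we have
\[
d_m(u,v)=2\Phi\big(\varepsilon|h^m(u)-h^m(v)|/2\big)-1\ge c_m\varepsilon,\qquad m\in L,
\]
with $c_m>0$, for all $0<\varepsilon\le1$. Use at every stage the corresponding strategy from Lemma~\ref{lem:key}, {\bf (2)}.
\end{proof}

In the setting of {\bf (2)}, the logarithms of the extreme masses therefore have exact order $\pm n^{1-g/2}$ as $n\to\infty$. There are three cases.
\begin{itemize}
\item If $g=1$, the masses are unbounded.
\item If $g=2$, they are bounded but need not tend to one. For $\Y_k=\{k\}$, $h^1=u^2$, $h^2=u^1$ and $u^k\in\{-1,1\}$, the strategies above give the limits $e^{\pm2/\pi}$.
\item If $g\ge3$, the masses tend to one uniformly over all strategies. So does the ratio of the moment generating function of the noises to the Gaussian one. This happens although, for every $n$, some strategy has no solution with positive probability.
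\end{itemize}

\subsection{Measure Transformation on Wiener Space}

Expanding white noise in an orthonormal basis gives countably many scalar posts $y^m=h^m(u)+b^m$, $m\ge1$. We allow countably many stations, arbitrary data bases, and any Borel $h:\A\to\ell^2$. Under $\Pb$, the $y^m$ are independent standard Gaussian variables. Lemmas~\ref{lem:elim} and~\ref{lem:key} did not use the finiteness of the set of stations, so they apply to every finite set of posts.

\begin{theorem}[Novikov's Theorem without a Filtration]
Suppose there is no finite echo. Let $\gamma$ be a strategy such that $F=h\circ\gamma$ satisfies $\Eb\exp(\|F\|^2/2)<\infty$. Then $\sum_mF_my^m$ converges in $L^2(\Pb)$, and
\[
\Theta^\gamma=\exp\Big(\sum_mF_my^m-\tfrac12\|F\|^2\Big)
\]
has mean one. Under $\Theta^\gamma\Pb$, the variables $y^m-F_m$ are independent and standard Gaussian. Conversely, if there is a finite echo, then $\Eb\,\Theta^\gamma\ne1$ for some strategy with finite range.
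\end{theorem}

\begin{proof}
Property (\ref{sep}) holds for every finite $V$. Hence $F_m$ does not depend on $y^m$, and $\Eb(F_my^m)^2=\Eb F_m^2$. For $m\ne l$, freeze the other coordinates. Then $F_m$ is a function of $y^l$ and $F_l$ is a function of $y^m$, and by (\ref{sep}) one of them is constant. Therefore $\Eb[F_my^mF_ly^l]=0$. Since $\Eb\|F\|^2<\infty$, the sums $I_n=\sum_{m\le n}F_my^m$ converge in $L^2$ to a limit $I$.

Put $Q_n=\sum_{m\le n}F_m^2$ and $Q=\|F\|^2$. Define $\Theta_n(\lambda)=\exp(\lambda I_n-\lambda^2Q_n/2)$, and define $\Theta(\lambda)$ in the same way from $I$ and $Q$. Lemma~\ref{lem:elim}, applied to $\lambda h$, gives $\Eb\,\Theta_n(\lambda)=1$ for every $\lambda$. We now follow Krylov's argument \cite{Kry}. For $0<\lambda<1$ and $p,s>1$,
\[
\Theta_n(\lambda)^p=\Theta_n(ps\lambda)^{1/s}\exp\big(p(ps-1)\lambda^2Q_n/2\big).
\]
By H\"older's inequality,
\[
\Eb\,\Theta_n(\lambda)^p\le\big(\Eb\,e^{\kappa Q/2}\big)^{1-1/s},\qquad \kappa=\frac{ps(ps-1)\lambda^2}{s-1}.
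\]
Choose $s<\lambda^{-2}$, and then $p$ so close to one that $\kappa\le1$. Uniform integrability gives $\Eb\,\Theta(\lambda)=1$. Since $\Theta(\lambda)=\Theta(1)^\lambda e^{\lambda(1-\lambda)Q/2}$, H\"older's inequality also gives
\[
1\le\big(\Eb\,\Theta(1)\big)^\lambda\big(\Eb\,e^{Q/2}\big)^{1-\lambda}.
\]
Letting $\lambda\uparrow1$ yields $\Eb\,\Theta(1)\ge1$, and Fatou's lemma gives the reverse inequality. By Scheff\'e's lemma, $\Theta_n(1)\to\Theta^\gamma$ in $L^1$. By Lemma~\ref{lem:elim}, the variables $y^m-F_m$, $m\le n$, are independent and standard Gaussian under $\Theta_n(1)\Pb$. This passes to the limit.

For the converse, take a smallest finite echo $L$. The strategies $\gamma_{\emptyset,L}$ have finite range and depend only on the posts in $L$. Given these posts, $F$ is a constant vector in $\ell^2$, so the other factors integrate to one. Lemma~\ref{lem:key}, {\bf (2)}, applied to the posts in $L$, gives a mass different from one.
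\end{proof}

\begin{remark}
The equivalence with solvability does need finitely many posts, as Tsirelson's example \cite{Tsi} shows. Let $\varepsilon_m>0$ with $\sum_m\varepsilon_m^2<\infty$, and write $\{\cdot\}$ for the fractional part. Take $\Y_m=\{m\}$, $u^m\in[0,1]$, $h^m=\varepsilon_mu^{m+1}$ and $\gamma^m(y)=\{y^m/\varepsilon_m\}$. There is no finite echo. Yet for every noise value, each choice of $u^1\in[0,1)$ gives a solution, through $u^{m+1}=\{u^m-b^m/\varepsilon_m\}$.
\end{remark}

\section{Conclusions and Future Work}
\label{sec:concl}

For finitely many independent, dominated and identifiable channels, the static reduction holds for all strategies exactly when the closed loop is always uniquely solvable. An order of play is not needed, and a single pair of action profiles witnesses any failure. The following questions are not settled here.

\begin{description}
\item[(F1)] By (\ref{exact}), the linear dependence on $\delta$ in (\ref{quant}) is optimal. We do not know the best constant in place of $(r+3)^r$.
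\item[(F2)] For $g\ge3$, Theorem~\ref{thm:step} controls the mass and the noises. It remains to decide whether the optimal values of the reduced problems converge to the value of the continuous-time team.
\item[(F3)] It would be useful to have a version of Definition~\ref{def:echo} for a continuum of decision times, covering stations which act continuously on their own local clocks.
\end{description}

\end{document}
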